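# Exact Error Exponents of One-Layer Stochastic Graph Neural Networks for Low-Pass Filtering on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic graph neural networks (SGNNs) run over graphs whose links are lost with probability $q$ at every hop. Existing analyses bound the effect of these losses by $\mathcal O(q)$ for fixed filter coefficients, but do not determine how accurate the best coefficients can be. We settle this question for ideal low-pass filtering of a white Gaussian signal on a ring of at least $1/q$ nodes, with the cutoff away from the ends of the spectrum. We consider one layer of $F$ independently sampled filters of unrestricted order, followed by an arbitrary node-wise readout. For fixed $F$ and $q\to0$, the optimal mean squared error is $\Theta(q^{\theta_F})$, where

$$\theta_F=\frac12\left(1-\frac1{\lfloor\sqrt e\,2^FF!\rfloor}\right)=\frac13,\ \frac6{13},\ \frac{39}{79},\ \ldots$$

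The lower bound rests on discrete unique continuation and holds even if the readout knows every link state. The upper bound uses a piecewise linear readout that is given no link states. If the filters share one sequence of link realizations, the exponent is at most $(1-3^{-F})/2$, which is strictly smaller for $F\ge2$.

**Index Terms**—Graph neural networks, graph filters, random link losses, lower bounds, unique continuation.

## I. Introduction

A graph convolution can be computed by repeated exchanges between neighboring nodes. In a physical network some of these exchanges fail, and the output becomes random [2]. Gao, Isufi, and Ribeiro [1] introduced the stochastic graph neural network (SGNN) to include this randomness in training. They bounded its output variance by $Cp(1-p)\|\mathbf x\|^2$ plus a higher-order remainder, where $p=1-q$ is the probability that a link is active. They also showed that stochastic gradient descent approaches a stationary point of the expected cost.

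Related work follows three directions: i) stability bounds under random edge perturbations [3]–[5]; ii) training under a variance constraint, where an upper bound points to a tradeoff between robustness and spectral discrimination [6]; and iii) limits on long-range processing caused by finite filter order, numerical conditioning, or edge dropout [7]–[9]. The constants in the stability and variance bounds depend on the filter coefficients. However, the best coefficients change with $q$, because more reliable links permit sharper filters. These bounds therefore do not determine the cost at the global optimum. To our knowledge, no earlier result gives its order for a nonlinear SGNN with unrestricted filters.

We determine this order for ideal low-pass filtering of white Gaussian signals on a large ring, with either the adjacency or the Laplacian shift. The architecture has one layer of parallel filters, as in the two applications in [1]. With reliable links, a single filter solves the task exactly. For a fixed number $F$ of filters and small $q>0$, we make three contributions.

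(i) *Lower bound analysis (Section III):* Every such network has cost at least $cq^{\theta_F}$, whatever its order, coefficients, and nonlinearity [Theorem 1]. Since $\theta_F<1/2$, the $\mathcal O(q)$ variance bound of [1] cannot hold uniformly over networks with small bias [Corollary 1].

(ii) *Achievability analysis (Section IV):* A filter bank of order $\mathcal O(q^{-\theta_F})$ attains cost $Cq^{\theta_F}$ [Theorem 2]. The lower bound is thus tight up to a constant for every $F$.

(iii) *Shared link realizations (Section V):* If all filters see the same link losses, the cost is at least $cq^{(1-3^{-F})/2}$ [Theorem 3]. For $F\ge2$, this separates the shared and independent models by a power of $q$.

Our lower bounds use a unique continuation theorem of Li and Zhang [10], which builds on work of Buhovsky, Logunov, Malinnikova, and Sodin [11]. Our construction adapts superposition coding [12], priority encoding transmission [13], and polynomial codes evaluated near zero [14]. Section VI concludes the paper, and the appendices contain the proofs.

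## II. Random Edge Sampling on the Ring

Let $\mathcal G$ be the ring with node set $\mathbb Z_N$, where edge $a$ joins nodes $a$ and $a+1$. Denote by $\mathbf e_j$ the standard basis vectors, by $\|\cdot\|$ the Euclidean or spectral norm, and set $\mathbf d_a=\mathbf e_a-\mathbf e_{a+1}$. The shift operator is $\mathbf S=\sum_a\mathbf S^{[a]}$, where

$$\mathbf S^{[a]}=\mathbf e_a\mathbf e_{a+1}^\top+\mathbf e_{a+1}\mathbf e_a^\top\quad(\mathbf S=\mathbf A),\qquad \mathbf S^{[a]}=\mathbf d_a\mathbf d_a^\top\quad(\mathbf S=\mathbf L).$$

All results hold for both the adjacency matrix $\mathbf A$ and the Laplacian $\mathbf L$.

**Definition 1** (Random edge sampling [1], [2]). *At hop $k$, each edge is active with probability $p=1-q$, independently over edges and hops. The operator $\mathbf S_k$ is the sum of $\mathbf S^{[a]}$ over the active edges. A pair $z=(k,a)$ is called a slot, and it fails if edge $a$ is inactive at hop $k$.*

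### A. One-Layer Stochastic Graph Neural Network

The network computes $F$ stochastic graph filters and combines their outputs at each node:

$$\mathbf u^f=\sum_{k=0}^Kh_k^f\,\mathbf S_k^f\cdots\mathbf S_1^f\,\mathbf x,\qquad [\boldsymbol\Phi]_i=\psi(u_i^1,\ldots,u_i^F).\tag{1}$$

As in [1], different filters use independent shift sequences. We change this only in Section V. The readout $\psi$ is any measurable function. It can include the pointwise nonlinearity and any number of further layers that do not communicate. The order $K$ and the coefficients $\mathcal H=\{h_k^f\}$ are unrestricted.

### B. Filtering Task

The target is $\mathbf y=\boldsymbol\Pi\mathbf x$, where $\boldsymbol\Pi$ projects onto the Fourier modes with indices $-M,\ldots,M$. The cutoff is $\omega=\pi(2M+1)/N$.

**Assumption 1.** *The input $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of the links, $N\ge1/q$, and $\omega\in[\omega_0,\pi-\omega_0]$ for a fixed $\omega_0>0$.*

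The impulse response $\mathbf t=\boldsymbol\Pi\mathbf e_0$ is even and satisfies $\|\mathbf t\|^2=\omega/\pi$. For $1\le j\le N/2$,

$$t_j=\frac{\sin(\omega j)}{N\sin(\pi j/N)},\qquad 2j\le N\sin(\pi j/N)\le\pi j.\tag{2}$$

By rotational symmetry, the expected cost is

$$\mathcal C(\mathcal H,\psi)=\frac1N\,\mathbb E\|\boldsymbol\Phi-\mathbf y\|^2=\mathbb E\big([\boldsymbol\Phi]_0-\langle\mathbf t,\mathbf x\rangle\big)^2.$$

Throughout, $c$ and $C$ are positive constants that depend only on $F$ and $\omega_0$ and may change between formulas. The thresholds implicit in "small $q$" and "large $m$" also depend only on $F$ and $\omega_0$.

Define $b_0=1$ and $b_n=2nb_{n-1}+1$. Then

$$b_n=2^nn!\sum_{j=0}^n\frac{2^{-j}}{j!}=\lfloor\sqrt e\,2^nn!\rfloor,$$

because the omitted tail of the series contributes less than one. Thus $\theta_F=(1-1/b_F)/2$. Both the lower and the upper bound use the lengths

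$$m_n=\big\lceil q^{-(1-b_n/b_F)/2}\big\rceil,\qquad n=0,\ldots,F.\tag{3}$$

They decrease from $m_0=\lceil q^{-\theta_F}\rceil$ to $m_F=1$, and $m_{F-1}\ge q^{-1/4}$. The recursion for $b_n$ gives

$$\frac1{m_0}=\Theta(q^{\theta_F}),\qquad\frac{(q\,m_{n-1}^2)^n}{m_n}=\Theta(q^{\theta_F})\quad(1\le n\le F).\tag{4}$$

## III. Lower Bound Analysis

A large filter variance does not imply a large cost, since a nonlinear readout can discard rare large errors. We must instead show that damaging failures are frequent, and that the remaining filters cannot compensate for them.

### A. Backward Diffusion Sequence

For a single filter, define

$$\mathbf v_K=h_K\mathbf e_0,\qquad\mathbf v_{k-1}=h_{k-1}\mathbf e_0+\mathbf S_k\mathbf v_k.\tag{5}$$

The shifts are symmetric, so $u_0=\langle\mathbf v_0,\mathbf x\rangle$. Given the link states, the target and the filter outputs are centered and jointly Gaussian, and the best estimator is linear. Hence every readout, even one that knows the link states, satisfies

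$$\mathcal C(\mathcal H,\psi)\ge\mathbb E\min_{\boldsymbol\alpha\in\mathbb R^F}\Big\|\mathbf t-\sum_{f=1}^F\alpha_f\mathbf v_0^f\Big\|^2.\tag{6}$$

The coefficients enter (5) only at node $0$. We can therefore treat all filters at once by working away from that node.

**Definition 2.** *A scale is a large integer $m\le N/2000$. A sequence $\mathbf v=(\mathbf v_0,\mathbf v_1,\ldots)$ is free at scale $m$ if*

$$v_{k-1}(j)=[\mathbf S\mathbf v_k](j)\qquad\text{for }1\le k\le2m,\ 1\le j\le500m.$$

*A slot $(k,a)$ has scale $m$ if $m/2\le k\le2m$ and $99m\le a\le401m$.*

For a free sequence and $l+k\le2m$, symmetry of $\mathbf S$ gives

$$\langle\mathbf w,\mathbf v_l\rangle=\langle\mathbf S^k\mathbf w,\mathbf v_{l+k}\rangle\qquad\text{if }\mathbf w\text{ is supported in }[k,500m-k].\tag{7}$$

### B. Sensitivity of the Stochastic Graph Filter

For $\mathbf S=\mathbf A$, set $\rho=2$, $\mathcal I=[-2,2]$, and $\lambda_\omega=2\cos\omega$. For $\mathbf S=\mathbf L$, set $\rho=4$, $\mathcal I=[0,4]$, and $\lambda_\omega=2-2\cos\omega$. In both cases $\mathcal I$ contains the spectrum of $\mathbf S$.

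Let $Q_\mu(\lambda)=1-(\lambda-\mu)^2/16$. For $\lambda,\mu\in\mathcal I$ we have $0\le Q_\mu(\lambda)\le1$, and $|\lambda|Q_\mu(\lambda)=\rho$ forces $|\mu|=\rho$. By compactness there is $\kappa\in[1/2,1)$, depending only on $\omega_0$, such that

$$|\lambda|Q_\mu(\lambda)\le\kappa\rho\qquad\text{for }\lambda\in\mathcal I,\ \mu\in\{0,\lambda_\omega\}.\tag{8}$$

We measure a sequence at scale $m$ by

$$E_m(\mathbf v)=(\kappa\rho)^m\Big(\sum_{j=100m}^{400m}v_m(j)^2\Big)^{1/2}.$$

The first lemma shows that this quantity cannot be small when $\mathbf v_0$ is close to the target.

**Lemma 1.** *For every scale $m$ there is a vector $\boldsymbol\varphi$ with $\|\boldsymbol\varphi\|\le1$ and $\langle\boldsymbol\varphi,\mathbf t\rangle\ge1/(400\sqrt m)$, such that $|\langle\boldsymbol\varphi,\mathbf v_0\rangle|\le E_m(\mathbf v)$ for every $\mathbf v$ that is free at scale $m$.*

*Proof:* See Appendix A.

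An isolated failure of slot $z=(k,a)$ subtracts from $\mathbf v_0$ the vector

$$\mathbf g_z(\mathbf v)=\mathbf S^{k-1}\mathbf S^{[a]}\mathbf v_k.$$

This vector lies in the range $\mathcal U_z$ of $\mathbf S^{k-1}\mathbf S^{[a]}$, which has dimension at most two.

**Proposition 1.** *There is a constant $c_1>0$ with the following property. Let $\mathbf v$ be free at scale $m$, and let $\mathcal V\subset\mathbb R^N$ be a subspace of dimension at most $3F$. Then at least $c_1m^2$ slots $z$ of scale $m$ satisfy both*

$$\|\mathbf g_z(\mathbf v)\|\ge e^{c_1m}E_m(\mathbf v)\tag{9}$$

*and*

$$\|\mathbf w+\mathbf g\|^2\ge\tfrac12\big(\|\mathbf w\|^2+\|\mathbf g\|^2\big)\qquad\text{for all }\mathbf w\in\mathcal V,\ \mathbf g\in\mathcal U_z.\tag{10}$$

*Proof:* See Appendix A.

Proposition 1 says that a filter which reproduces the target at distances of order $m$ has order $m^2$ slots whose failure causes an exponentially large error. By (10), this error cannot be cancelled by a few other vectors. The count $m^2$ is the source of the limiting exponent $1/2$.

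### C. Cost of the SGNN

**Theorem 1.** *Consider the SGNN (1) with $F$ independently sampled filters under Assumption 1. For small $q$, every order $K$, coefficient tensor $\mathcal H$, and readout $\psi$ satisfy*

$$\mathcal C(\mathcal H,\psi)\ge c\,q^{\theta_F}.$$

*This remains true if $\psi$ is also given all link states.*

*Proof:* See Appendix B.

The proof finds a number $n\le F$ such that $n$ failures, each at a scale of at least $m_{n-1}$, force a squared error of order $1/m_n$. By (4), every value of $n$ leads to the same order of cost.

The theorem also limits the variance bounds available for accurate networks. Let $\mathrm{var}[\boldsymbol\Phi]$ be the variance over the links, summed over the nodes, as in [1].

**Corollary 1.** *In the setting of Theorem 1, and with its constant $c$, suppose that*

$$\tfrac1N\mathbb E\big\|\mathbb E[\boldsymbol\Phi\mid\mathbf x]-\mathbf y\big\|^2\le\tfrac c2q^{\theta_F}\quad\text{and}\quad\mathrm{var}[\boldsymbol\Phi]\le C_*\,p(1-p)\|\mathbf x\|^2\ \text{ for all }\mathbf x.$$

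*Then $C_*\ge\frac c2q^{\theta_F-1}\ge\frac c2q^{-1/2}$.*

*Proof:* The cost is the squared bias plus the variance per node, and $\mathbb E\|\mathbf x\|^2=N$. ∎

## IV. Achievability Analysis

We now construct a network that meets Theorem 1. It divides the impulse response into $F$ blocks and gives the most protection to the blocks nearest the origin.

### A. Layered Filter Bank

Set $K_j=m_{F-j}$ for $0\le j\le F$, and take the order $K=K_F$. The blocks are $\mathcal B_1=\{0,\ldots,K_1\}$ and $\mathcal B_j=\{K_{j-1}+1,\ldots,K_j\}$ for $j\ge2$.

Let $\mathbf s_0=\mathbf e_0$ and $\mathbf s_l=\mathbf e_l+\mathbf e_{-l}$ for $1\le l\le K$. The Chebyshev recursion gives polynomials $T_l$ of degree $l$, with leading coefficient $\pm1$, such that $T_l(\mathbf S)\mathbf e_0=\mathbf s_l$. Define filter $f$ by

$$\sum_{k=0}^Kh_k^f\lambda^k=\sum_{j=1}^F(\eta f)^{j-1}\sum_{l\in\mathcal B_j}(t_l+\xi_l)\,T_l(\lambda),\tag{11}$$

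where $\eta\in(0,1]$ and $\xi_l\in[0,q]$ are design parameters.

For each nonempty $I\subseteq\{1,\ldots,F\}$, the readout forms the divided difference

$$W_I=\eta^{1-|I|}\sum_{f\in I}w_{I,f}\,u^f,\qquad w_{I,f}=\prod_{g\in I\setminus\{f\}}\frac1{f-g}.$$

If $|I|=j$ and the relevant links are active, $W_I$ approximates the contribution of block $j$. Otherwise, $W_I$ is typically very large, and the readout rejects it.

To implement the rejection, set $\Lambda=\log(1/q)$. Let $\chi$ be the odd function with $\chi(w)=w$ on $[0,\Lambda]$, $\chi(w)=2\Lambda-w$ on $[\Lambda,2\Lambda]$, and $\chi(w)=0$ for $w\ge2\Lambda$. The readout is

$$\psi=\sum_{j=1}^F\hat Z_j,\qquad\hat Z_j=\max\Big\{0,\max_{|I|=j}\chi(W_I)\Big\}+\min\Big\{0,\min_{|I|=j}\chi(W_I)\Big\}.\tag{12}$$

It is a ReLU network with biases whose size depends only on $F$.

### B. Cost of the Layered Filter Bank

**Theorem 2.** *Consider the SGNN (1) with $F$ independently sampled filters under Assumption 1. For small $q$, there are deterministic parameters $\eta$ and $\xi_0,\ldots,\xi_K$ such that the filters (11) and the readout (12) satisfy*

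$$\mathcal C(\mathcal H,\psi)\le C\,q^{\theta_F}.$$

*Consequently, $\inf_{K,\mathcal H,\psi}\mathcal C(\mathcal H,\psi)=\Theta(q^{\theta_F})$.*

*Proof:* See Appendix C.

Theorems 1 and 2 show that raising the order beyond $\lceil q^{-\theta_F}\rceil$ gains at most a constant factor. The same is true of revealing the link states to the readout. In contrast, each additional filter strictly improves the exponent.

**Remark 1.** The construction uses exact real arithmetic, as the model permits, and $\eta$ may be very small. We make no claim about its behavior under quantization or about whether gradient descent finds it.

## V. Shared Link Realizations

In [1, Remark 1], the filter bank is rewritten in a matrix form that has a single shift sequence. This form describes a network that sends all features in one packet. Each filter keeps its marginal distribution, but the joint distribution changes.

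**Theorem 3.** *Consider the SGNN (1) under Assumption 1, with $\mathbf S_k^1=\cdots=\mathbf S_k^F$ at every hop. For small $q$, every $K$, $\mathcal H$, and $\psi$ satisfy*

$$\mathcal C(\mathcal H,\psi)\ge c\,q^{(1-3^{-F})/2}.$$

*This remains true if $\psi$ is also given all link states.*

*Proof:* See Appendix D.

Since $b_F>3^F$ for $F\ge2$, the two forms then have optimal costs of different orders.

| Number of filters $F$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Independent realizations: exact exponent | 1/3 | 6/13 | 39/79 | 316/633 |
| Shared realizations: exponent at most | 1/3 | 4/9 | 13/27 | 40/81 |

## VI. Conclusions

We determined, up to constants, the optimal cost of a one-layer SGNN with a fixed number of independently sampled filters, for low-pass filtering of white Gaussian signals on a large ring. The exponent increases with the width and stays below $1/2$, so no filter order, readout, or training method achieves a cost linear in the loss probability. Sharing link realizations is polynomially worse for two or more filters. We have not shown that Theorem 3 is tight for $F\ge2$. Other graphs and networks with several communicating layers also remain open.

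## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1:* Let $w_j=\sin(\omega j)$ for $200m<j\le300m$ and $w_j=0$ elsewhere. Set

$$\tilde{\mathbf w}=Q_{\lambda_\omega}(\mathbf S)^m\mathbf w,\qquad\boldsymbol\varphi=\tilde{\mathbf w}/(10\sqrt m).$$

Then $\|\tilde{\mathbf w}\|\le\|\mathbf w\|\le10\sqrt m$, so $\|\boldsymbol\varphi\|\le1$. The vector $\mathbf S^m\boldsymbol\varphi$ is supported in $[197m,303m]$ and has norm at most $(\kappa\rho)^m$ by (8). Hence (7) gives $|\langle\boldsymbol\varphi,\mathbf v_0\rangle|\le E_m(\mathbf v)$.

The sinusoid locally satisfies the eigenvalue equation for $\lambda_\omega$. The polynomial $Q_{\lambda_\omega}^m$ has degree $2m$ and equals one at $\lambda_\omega$. Thus $\tilde w_j=w_j$ for $202m<j\le298m$. By (2), these nodes contribute to $\langle\tilde{\mathbf w},\mathbf t\rangle$ at least

$$\frac1{300\pi m}\sum_{202m<j\le298m}\sin^2(\omega j)\ge\frac{48m-1/(2\sin\omega_0)}{300\pi m}\ge\frac1{20}$$

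for large $m$. Since $\|\tilde{\mathbf w}\|\le\|\mathbf w\|$, the rest of $\tilde{\mathbf w}$ has squared norm at most $4m$. It is supported on at most $8m$ nodes, at which $|t_j|\le1/(396m)$. Its contribution therefore has magnitude at most $\sqrt{32}/396<1/40$. This gives $\langle\tilde{\mathbf w},\mathbf t\rangle\ge1/40$. ∎

For Proposition 1 we need the following published result.

**Lemma 2** (Li and Zhang [10, Theorem 1.9]). *There are absolute constants $C_0>1$ and $\epsilon_0>0$ such that the following holds for every $n\ge1$. Let*

$$\mathcal T_n=\{(i,j)\in\mathbb Z^2:-n\le j\le2n,\ j-n\le i\le n\}.$$

*Suppose $u:\mathcal T_n\to\mathbb R$ satisfies $|u(i,j)+u(i-1,j)+u(i,j+1)|<C_0^{-n}|u(0,0)|$ on $\mathcal T_{\lfloor n/2\rfloor}$. Then $|u|>C_0^{-n}|u(0,0)|$ at more than $\epsilon_0n^2$ points of $\mathcal T_n$.*

We apply it to $u(i,j)=(-1)^{i+j}U(-i,j)$. It shows that if

$$U(i,j)=U(i+1,j)+U(i,j+1)\qquad\text{for }|i|,|j|\le2n,\tag{13}$$

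then $|U|\ge C_0^{-n}|U(0,0)|$ at $cn^2$ or more points of this square. The case $U(0,0)=0$ is trivial.

*Proof of Proposition 1:*

**Size of one error.** Let $k\le2m$ and $z=(k,a)$. For $\mathbf S=\mathbf A$, the space $\mathcal U_z$ is spanned by $\mathbf A^{k-1}\mathbf e_a$ and $\mathbf A^{k-1}\mathbf e_{a+1}$. These vectors have disjoint supports by parity, and each has squared norm $\nu_k^2=\binom{2k-2}{k-1}$. For $\mathbf S=\mathbf L$, the space is spanned by $\mathbf L^{k-1}\mathbf d_a$, with squared norm $\nu_k^2=\binom{4k-2}{2k-1}$. Therefore

$$\|\mathbf g_z(\mathbf v)\|=\begin{cases}\nu_k\sqrt{v_k(a)^2+v_k(a+1)^2},&\mathbf S=\mathbf A,\\ \nu_k\,|v_k(a)-v_k(a+1)|,&\mathbf S=\mathbf L,\end{cases}\qquad\nu_k\ge c\rho^kk^{-1/4}.\tag{14}$$

**Many large errors.** Let $j_*$ maximize $|v_m(j)|$ over $[100m,400m]$. Fix $\gamma\in(0,1/10]$ with $(\rho^4C_0)^\gamma\le\kappa^{-1/2}$, and put $n=\lfloor\gamma m\rfloor$.

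For $\mathbf S=\mathbf A$, the array $U(i,j)=v_{m+i+j}(j_*+i-j)$ satisfies (13). Hence $|v_k(a)|\ge C_0^{-n}|v_m(j_*)|$ for at least $cn^2$ pairs $(k,a)$.

For $\mathbf S=\mathbf L$, define

$$\hat v_{2k}(2a)=(-1)^av_k(a),\qquad\hat v_{2k-1}(2a+1)=(-1)^a\big(v_k(a)-v_k(a+1)\big).$$

Direct substitution shows that $\hat v_l(b)=\hat v_{l+1}(b-1)+\hat v_{l+1}(b+1)$ in the free region whenever $l+b$ is even. Thus $U(i,j)=\hat v_{2m+i+j}(2j_*+i-j)$ satisfies (13). Each entry in an even row is the sum of two entries in an odd row, one of which is at least half as large in magnitude. Each odd-row entry occurs in at most two such sums. Hence $|v_k(a)-v_k(a+1)|\ge\frac12C_0^{-n}|v_m(j_*)|$ for at least $cn^2$ pairs $(k,a)$.

In both cases these pairs satisfy $|k-m|\le4n$ and $|a-j_*|\le4n$, so they are slots of scale $m$. By (14), each of them has

$$\|\mathbf g_z(\mathbf v)\|\ge c\,m^{-1/4}\rho^{m-4n}C_0^{-n}|v_m(j_*)|\ge c\,m^{-3/4}\kappa^{-m/2}E_m(\mathbf v).$$

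For a small enough $c_1$ and large $m$, this proves (9) for at least $cm^2$ slots.

**Few errors can be cancelled.** Let $\mathbf P_z$ and $\mathbf P_{\mathcal V}$ be the orthogonal projectors onto $\mathcal U_z$ and $\mathcal V$. For any $\mathbf w$, the sum $\sum_a\|\mathbf P_{(k,a)}\mathbf w\|^2$ equals $2\|\mathbf A^{k-1}\mathbf w\|^2/\nu_k^2$ or $\mathbf w^\top\mathbf L^{2k-1}\mathbf w/\nu_k^2$, according to the shift. Both are at most $C\sqrt k\|\mathbf w\|^2$. Summing over $k\le2m$ and over an orthonormal basis of $\mathcal V$ gives

$$\sum_{k\le2m}\sum_a\|\mathbf P_{(k,a)}\mathbf P_{\mathcal V}\|^2\le Cm^{3/2}.$$

Thus all but $Cm^{3/2}$ slots of scale $m$ have $\|\mathbf P_z\mathbf P_{\mathcal V}\|\le1/2$. For these slots, $2|\langle\mathbf w,\mathbf g\rangle|\le\|\mathbf w\|\|\mathbf g\|$ whenever $\mathbf w\in\mathcal V$ and $\mathbf g\in\mathcal U_z$, which implies (10). Removing the exceptions and decreasing $c_1$ if necessary leaves at least $c_1m^2$ slots. ∎

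## Appendix B: Proof of Theorem 1

The next lemma selects the filters that should fail. It needs no bound on the size or conditioning of their responses.

**Lemma 3.** *Let $\mathbf R=[\mathbf r^1,\ldots,\mathbf r^F]\in\mathbb R^{N\times F}$ with $N\ge F$, and let $\boldsymbol\varphi_0,\ldots,\boldsymbol\varphi_F$ have norm at most one. Set $\Gamma_{f,n}=\max_{i<n}|\langle\boldsymbol\varphi_i,\mathbf r^f\rangle|$, with $\Gamma_{f,0}=0$, and let $0<\beta\le2^{-F/2-1}$. Then there are $n\in\{0,\ldots,F\}$ and a set $\mathcal F$ of $n$ indices such that, for every $\boldsymbol\alpha\in\mathbb R^F$,*

$$\|\mathbf R\boldsymbol\alpha\|<2\ \text{ and }\ \sum_{f\in\mathcal F}\Gamma_{f,n}^2\alpha_f^2<\beta^{2F+2}\quad\Longrightarrow\quad|\langle\boldsymbol\varphi_n,\mathbf R\boldsymbol\alpha\rangle|\le C\beta.\tag{15}$$

*Proof:* We may assume that $\mathbf R$ has full column rank. Otherwise, approximate it by full-rank matrices and pass to a subsequence on which $(n,\mathcal F)$ is constant. The implication survives the limit because its hypotheses are strict.

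Give $\mathbb R^F$ the Euclidean norm $|\boldsymbol\alpha|=\|\mathbf R\boldsymbol\alpha\|$. Regard $\mathbf M_n=\mathrm{diag}(\Gamma_{1,n},\ldots,\Gamma_{F,n})$ as a map from this space to the standard $\mathbb R^F$. Note that $\|\mathbf M_n\boldsymbol\alpha\|\le\|\mathbf M_{n+1}\boldsymbol\alpha\|$. Write $\sigma_1\ge\cdots\ge\sigma_F$ for singular values, and put $\sigma_{F+1}=0$.

Let $n$ be the least index in $\{0,\ldots,F\}$ with $\sigma_{n+1}(\mathbf M_{n+1})\le\beta^{n+1}$. There is then a subspace $\mathcal X$ of dimension $F-n$ with

$$\|\mathbf M_{n+1}\boldsymbol\alpha\|\le\beta^{n+1}|\boldsymbol\alpha|\qquad(\boldsymbol\alpha\in\mathcal X).\tag{16}$$

If $n\ge1$, minimality gives $\sigma_n(\mathbf M_n)>\beta^n$. Let $\mathcal Y$ be the span of the first $n$ right singular vectors of $\mathbf M_n$. The corresponding left singular vectors form an $F\times n$ matrix with orthonormal columns. By the Cauchy–Binet formula, some set $\mathcal F$ of $n$ rows gives a submatrix whose determinant has magnitude at least $2^{-F/2}$. Its singular values are at most one, so the smallest is at least $2^{-F/2}$. Therefore

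$$\|(\mathbf M_n\boldsymbol\alpha)_{\mathcal F}\|\ge2^{-F/2}\beta^n|\boldsymbol\alpha|\qquad(\boldsymbol\alpha\in\mathcal Y).\tag{17}$$

If $n=0$, take $\mathcal Y=\{\mathbf 0\}$ and $\mathcal F=\emptyset$.

Inequalities (16) and (17) imply $\mathcal X\cap\mathcal Y=\{\mathbf 0\}$, so $\mathbb R^F=\mathcal X\oplus\mathcal Y$. Let $\boldsymbol\alpha$ satisfy the hypotheses of (15), and write $\boldsymbol\alpha=\boldsymbol\alpha'+\boldsymbol\alpha''$ with $\boldsymbol\alpha'\in\mathcal X$ and $\boldsymbol\alpha''\in\mathcal Y$. Then

$$2^{-F/2}\beta^n|\boldsymbol\alpha''|\le\beta^{F+1}+\beta^{n+1}|\boldsymbol\alpha'|\le\beta^{n+1}(3+|\boldsymbol\alpha''|).$$

Hence $|\boldsymbol\alpha''|\le6\cdot2^{F/2}\beta\le3$ and $|\boldsymbol\alpha'|\le5$. Finally,

$$|\langle\boldsymbol\varphi_n,\mathbf R\boldsymbol\alpha\rangle|\le\sum_f\Gamma_{f,n+1}|\alpha_f'|+|\boldsymbol\alpha''|\le\big(5\sqrt F+6\cdot2^{F/2}\big)\beta.\qquad∎$$

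*Proof of Theorem 1:*

**Conditioning.** Use the lengths (3), and pad the filters with zeros so that $K\ge2m_0$. The *box* consists of the slots, in all filters, with $1\le k\le2m_0$ and $0\le a\le500m_0$. We condition on all link states outside the box and bound (6) uniformly in these states. Since $qm_0^2\to0$, any specified pattern of $n\le F$ failures in the box has probability at least $q^n/2$.

Let $\bar{\mathbf v}^f$ be the sequence (5) of filter $f$ when the whole box is active. It is free at each scale $m_0,\ldots,m_{F-1}$. Put $\mathbf r^f=\bar{\mathbf v}_0^f$.

Suppose the only failure of filter $f$ in the box is a slot $z$ of scale $m_i$. The resulting change in (5) stays within $[97m_i,403m_i]$, where all other slots are active. The response of the filter is then exactly $\mathbf r^f-\mathbf g_z(\bar{\mathbf v}^f)$.

**Choice of failures.** For $i<F$, let $\boldsymbol\varphi_i$ be the vector of Lemma 1 at scale $m_i$, and let $\boldsymbol\varphi_F=\mathbf t$. Then

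$$\delta_i:=\langle\boldsymbol\varphi_i,\mathbf t\rangle\in[c/\sqrt{m_i},\,1]\qquad(0\le i\le F).\tag{18}$$

Apply Lemma 3 with $\beta=q$ to obtain $n$ and $\mathcal F$. For each $f\in\mathcal F$, let $i(f)<n$ attain the maximum that defines $\Gamma_{f,n}$.

Choose slots $z_f$, for $f\in\mathcal F$, one at a time. At each step, apply Proposition 1 to $\bar{\mathbf v}^f$ at scale $m_{i(f)}$. Take $\mathcal V$ to be the span of $\mathbf t$, the columns of $\mathbf R$, and the spaces $\mathcal U_z$ of the slots already chosen. Its dimension is at most $3F$. Each step offers at least $c_1m_{n-1}^2$ choices. Since $m_{i(f)}\ge q^{-1/4}$, Lemma 1 and (9) give

$$\|\mathbf g_{z_f}(\bar{\mathbf v}^f)\|\ge q^{-F-1}\Gamma_{f,n}$$

for small $q$.

**Resulting cost.** Suppose exactly these slots fail in the box. Applying (10) repeatedly, starting with the last slot chosen, gives for every $\boldsymbol\alpha$

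$$\Big\|\mathbf t-\sum_f\alpha_f\mathbf v_0^f\Big\|^2\ge2^{-F}\Big[\|\mathbf t-\mathbf R\boldsymbol\alpha\|^2+q^{-2F-2}\sum_{f\in\mathcal F}\Gamma_{f,n}^2\alpha_f^2\Big].$$

If the bracket is less than one, the hypotheses of (15) hold, and so

$$\|\mathbf t-\mathbf R\boldsymbol\alpha\|\ge\delta_n-Cq\ge\delta_n/2.$$

The bracket is therefore at least $c/m_n$ in every case.

If $n=0$, the pattern with no failures contributes at least $c/m_0$ to (6). If $n\ge1$, there are at least $(c_1m_{n-1}^2)^n$ distinct patterns, which together contribute at least $c(qm_{n-1}^2)^n/m_n$. By (4), the contribution is at least $cq^{\theta_F}$ in both cases. Averaging over the states outside the box completes the proof. ∎

## Appendix C: Proof of Theorem 2

Draw the $\xi_l$ independently and uniformly from $[0,q]$. It suffices to bound the cost averaged over this draw.

**Levels of failures.** The *level* of slot $(k,a)$ is $k$ plus the distance from node $0$ to the nearer endpoint of edge $a$. Each filter has $2l$ slots of level $l$, for $1\le l\le K$.

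For a polynomial $P=\sum_kp_k\lambda^k$, write $\mathbf r^f[P]=\sum_kp_k\mathbf S_1^f\cdots\mathbf S_k^f\mathbf e_0$. The vector $\mathbf S_{k+1}^f\cdots\mathbf S_l^f\mathbf e_0$ is supported within distance $l-k$ of node $0$. Hence $\mathbf r^f[T_l]$ depends only on slots of level at most $l$, and equals $\mathbf s_l$ when all of them are active.

Suppose exactly one of these slots fails, and that it is a slot $(k,a)$ of level $l$. Only the leading monomial of $T_l$ is affected. The vector $\mathbf S^{l-k}\mathbf e_0$ equals $\pm1$ at the nearer endpoint of edge $a$ and zero at the other. By (14),

$$\|\mathbf r^f[T_l]-\mathbf s_l\|=\|\mathbf S^{k-1}\mathbf S^{[a]}\mathbf S^{l-k}\mathbf e_0\|=\nu_k\ge c\,2^{k/2}.\tag{19}$$

Consider the failures of level at most $K$ in all filters. Let $\mathcal E$ be the event that two of them have the same level, or that one of them has $k\le10\log_2(1/q)$. Since $K\le2q^{-1/2}$, a union bound gives

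$$\Pr[\mathcal E]\le C(q^2K^3+qK\Lambda)\le C\sqrt q\,\Lambda.$$

**Clean sets.** At node $0$, a set $I$ of size $j$ gives

$$W_I=\sum_{i=1}^F\eta^{i-j}\sum_{l\in\mathcal B_i}(t_l+\xi_l)\langle\mathbf a_{I,l},\mathbf x\rangle,\tag{20}$$

where $\mathbf a_{I,l}=\sum_{f\in I}w_{I,f}f^{i-1}\mathbf r^f[T_l]$ for $l\in\mathcal B_i$. By Lagrange interpolation, $\sum_{f\in I}w_{I,f}f^{i-1}$ is zero for $i<j$ and one for $i=j$.

Call $I$ *clean* if none of its filters has a failure of level at most $K_j$. For a clean set, the blocks $i<j$ cancel in (20), and

$$W_I=Z_j+\langle\boldsymbol\Delta_I,\mathbf x\rangle,\qquad Z_j=\sum_{l\in\mathcal B_j}t_l\langle\mathbf s_l,\mathbf x\rangle.$$

Here $\boldsymbol\Delta_I$ consists of $\sum_{l\in\mathcal B_j}\xi_l\mathbf s_l$ and terms with positive powers of $\eta$. For fixed $q$, the vectors $\mathbf a_{I,l}$ are bounded uniformly over the link states. We can thus fix $\eta$ so small that every clean set satisfies

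$$\|\boldsymbol\Delta_I\|^2\le Cq^2K\le Cq.\tag{21}$$

**Other sets.** Fix link states outside $\mathcal E$, and let $I$ be a set of size $j$ that is not clean. Let $l$ be the least level of a failure among its filters. This failure is unique, and $l\in\mathcal B_i$ for some $i\le j$. Since $|w_{I,f}f^{i-1}|\ge F^{-F}$, (19) gives

$$\|\mathbf a_{I,l}\|\ge cq^{-5}-\sqrt2\ge q^{-4}.$$

The Gaussian variable $\langle\mathbf a_{I,l},\mathbf x\rangle$ therefore has magnitude below $q^{-3}$ with probability at most $q$. Otherwise, $W_I$ is an affine function of $\xi_l$ whose slope has magnitude at least $q^{-3}$. Given all other variables, $|W_I|\le2\Lambda$ then has probability at most $4\Lambda q^2\le q$.

Let $\mathcal E'$ be the event that $\mathcal E$ occurs, or that some set which is not clean has $|W_I|\le2\Lambda$, or that some $|Z_j|>\Lambda$. Each $Z_j$ is Gaussian with variance at most one, so $\Pr[\mathcal E']\le C\sqrt q\,\Lambda$. Since $|\hat Z_j|\le\Lambda$ always,

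$$\mathbb E\big[(\hat Z_j-Z_j)^2\mathbf 1_{\mathcal E'}\big]\le4\Lambda^2\Pr[\mathcal E']+4\,\mathbb E\big[Z_j^2\mathbf 1_{|Z_j|>\Lambda}\big]\le C\sqrt q\,\Lambda^3.$$

**Total cost.** Outside $\mathcal E'$, only clean sets contribute to (12). If a clean set of size $j$ exists, then

$$|\hat Z_j-Z_j|\le2\max_{I\text{ clean},\,|I|=j}|\langle\boldsymbol\Delta_I,\mathbf x\rangle|,$$

because $\chi$ is 1-Lipschitz and $\chi(Z_j)=Z_j$. By (21), this case contributes at most $Cq$.

If no clean set of size $j$ exists, then $\hat Z_j=0$ outside $\mathcal E'$. In this case at least $F-j+1$ filters have a failure of level at most $K_j$. By independence of the filters, this has probability at most $C(qK_j^2)^{F-j+1}$, and it is independent of $Z_j$.

Finally, (2) and $\|\mathbf t\|\le1$ give $\mathbb EZ_j^2\le1/K_{j-1}$ and $\mathbb E(y_0-\sum_jZ_j)^2\le1/K_F$. Substituting $n=F-j+1$, the average cost is at most

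$$C\Big[\frac1{m_0}+\sum_{n=1}^F\frac{(qm_{n-1}^2)^n}{m_n}+\sqrt q\,\Lambda^3\Big]\le Cq^{\theta_F},$$

by (4) and $\theta_F<1/2$. ∎

## Appendix D: Proof of Theorem 3

We first bound the errors at a small scale in terms of a larger scale.

**Lemma 4.** *Let $\mathbf v$ be free at scale $m$, and let $z$ be a slot of scale $m'\le m/402$. Then*

$$\|\mathbf g_z(\mathbf v)\|\le m^{Cm'}\big(\|\mathbf v_0\|+E_m(\mathbf v)\big).$$

*Proof:* By (14) and $\nu_k\le\rho^k$, it suffices to show that

$$|v_k(a)|\le m^{Ck}\big(\|\mathbf v_0\|+E_m(\mathbf v)\big)\qquad\text{for }1\le k\le m/2,\ 1\le a\le m.$$

Identify $\mathbf e_j$ with the monomial $\zeta^j$. Then $\mathbf S$ acts as multiplication by $\zeta^{-1}D(\zeta)$, where $D=1+\zeta^2$ or $D=-(1-\zeta)^2$. Let $G$ consist of the terms of degree below $200m$ in the Taylor series of $D^{-k}$. Its coefficients are dominated by those of $(1-\zeta)^{-2k}$, so they have magnitude at most $(200m)^{2k}$.

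Let $\mathbf w'=\zeta^{a+k}G$ and $\mathbf w=\zeta^a(1-D^kG)$. Then $\mathbf e_a=\mathbf S^k\mathbf w'+\mathbf w$. Both vectors have norm at most $m^{Ck}$, and $\mathbf w$ is supported in $[200m,202m]$. By (7),

$$v_k(a)=\langle\mathbf w',\mathbf v_0\rangle+\langle\mathbf w,\mathbf v_k\rangle.\tag{22}$$

Next, let $P$ consist of the terms of degree below $k$ in the Taylor series of $Q_0^{-m}$. Then $1=Q_0^mP+\lambda^kV$ for a polynomial $V$ of degree below $2m$. The series contains only even powers and has nonnegative coefficients. On $[-4,4]$ this gives $0\le Q_0^mP\le1$ and

$$0\le P\le\sum_{i<k}\binom{m+i-1}{i}\le m^k.$$

It follows that $|V(\lambda)|\le m^k$ for $1/m\le|\lambda|\le4$. For $|\lambda|\le1/m$, we have $|V|\le|\lambda|^{-k}(Q_0^{-m}-P)$. The right side is nondecreasing in $|\lambda|$, so it is at most $m^kQ_0(1/m)^{-m}\le2m^k$.

Applying (7) to the two terms of $\mathbf w=\mathbf S^kV(\mathbf S)\mathbf w+Q_0(\mathbf S)^mP(\mathbf S)\mathbf w$ gives

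$$\langle\mathbf w,\mathbf v_k\rangle=\langle V(\mathbf S)\mathbf w,\mathbf v_0\rangle+\langle\mathbf S^{m-k}Q_0(\mathbf S)^mP(\mathbf S)\mathbf w,\mathbf v_m\rangle.$$

The vector paired with $\mathbf v_m$ is supported in $[197m,205m]$. By (8) and $\kappa\rho\ge1$, its norm is at most $(\kappa\rho)^mm^k\|\mathbf w\|$. Substitution into (22) proves the claim. ∎

*Proof of Theorem 3:*

**Setup.** Put $\vartheta=(1-3^{-F})/2$. In this proof, replace (3) by $m_n=\lceil q^{-(1-3^{n-F})/2}\rceil$. Then $m_F=1$ and $m_i\log m_n=o(m_n)$ for $i>n$. Summing the exponents gives

$$\frac1{m_n}\prod_{i<n}(qm_i^2)=\Theta(q^\vartheta)\qquad(0\le n\le F).\tag{23}$$

Define the box, $\bar{\mathbf v}^f$, $\mathbf R$, $\boldsymbol\varphi_n$, and $\delta_n$ as in Appendix B, and condition on the states outside the box. The slots are now common to all filters. Write $\mathbf v^{\boldsymbol\alpha}=\sum_f\alpha_f\bar{\mathbf v}^f$.

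Suppose the failures in the box are $z_0,\ldots,z_{n-1}$, where $z_i$ has scale $m_i$. Their effects stay in the disjoint intervals $[97m_i,403m_i]$ and do not interact. Therefore

$$\sum_f\alpha_f\mathbf v_0^f=\mathbf R\boldsymbol\alpha-\sum_{i<n}\mathbf g_{z_i}(\mathbf v^{\boldsymbol\alpha}).\tag{24}$$

**Choice of failures.** Starting from $n=0$, and given $z_0,\ldots,z_{n-1}$, stop if

$$\|\mathbf t-\mathbf R\boldsymbol\alpha\|^2+\sum_{i<n}\|\mathbf g_{z_i}(\mathbf v^{\boldsymbol\alpha})\|^2\ge\delta_n^2/4\qquad\text{for all }\boldsymbol\alpha.\tag{25}$$

Otherwise, fix a vector $\boldsymbol\alpha_n$ that violates (25). It satisfies $\|\mathbf R\boldsymbol\alpha_n\|\le2$ and $\langle\boldsymbol\varphi_n,\mathbf R\boldsymbol\alpha_n\rangle\ge\delta_n/2$.

If $n<F$, choose $z_n$ among the slots that Proposition 1 provides for $\mathbf v^{\boldsymbol\alpha_n}$ at scale $m_n$, with $\mathcal V$ as in Appendix B. Write $E^{(n)}=E_{m_n}(\mathbf v^{\boldsymbol\alpha_n})$. Lemma 1 and (18) give $E^{(n)}\ge c/\sqrt{m_n}$.

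**Termination.** We claim that the procedure stops at some $n\le F$. If not, it produces $F+1$ vectors in $\mathbb R^F$. Hence $\sum_{n=0}^F\mu_n\boldsymbol\alpha_n=\mathbf 0$ for some coefficients with $\max_n|\mu_n|=1$.

For $i<F$, apply the linear map $\boldsymbol\alpha\mapsto\mathbf g_{z_i}(\mathbf v^{\boldsymbol\alpha})$ to this relation. The terms with $n>i$ have norm at most one, because $\boldsymbol\alpha_n$ violates (25). The terms with $n<i$ are bounded by Lemma 4, where $\|\mathbf R\boldsymbol\alpha_n\|\le C\sqrt{m_n}\,E^{(n)}$. Together with (9), this yields

$$e^{c_1m_i}|\mu_i|E^{(i)}\le F+\sum_{n<i}m_n^{Cm_i}|\mu_n|E^{(n)}.$$

For small $q$, we have $m_n^{Cm_i}e^{-c_1m_n}\le1/(2F)$ whenever $n<i$. Induction on $i$ then gives $|\mu_i|E^{(i)}\le2Fe^{-c_1m_i}$. Hence $|\mu_i|\le C\sqrt{m_i}\,e^{-c_1m_i}\le q$ for all $i<F$.

It follows that $|\mu_F|=1$ and $\|\mathbf R\boldsymbol\alpha_F\|\le2Fq$. This contradicts $\langle\boldsymbol\varphi_F,\mathbf R\boldsymbol\alpha_F\rangle\ge\delta_F/2\ge c$, and the claim follows.

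**Resulting cost.** The possible choices form a finite tree, and distinct leaves give distinct failure patterns. A leaf at depth $n$ has probability at least $q^n/2$. By (10), (24), and (25), the minimum in (6) is at least $c/m_n$ for its pattern.

Let $d_i\ge c_1m_i^2$ be the numbers of choices along the path to this leaf. By (23), the leaf contributes to (6) at least

$$c\,\frac{q^n}{m_n}\ge c\,q^\vartheta\prod_{i<n}\frac1{d_i}.$$

These products sum to one over the leaves, since they are the probabilities of reaching each leaf by uniform random choices. The conditional expectation in (6) is therefore at least $cq^\vartheta$. Averaging over the states outside the box completes the proof. ∎

## References

[1] Z. Gao, E. Isufi, and A. Ribeiro, "Stochastic graph neural networks," *IEEE Trans. Signal Process.*, vol. 69, 2021. arXiv:2006.02684.

[2] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, vol. 65, 2017. arXiv:1705.00442.

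[3] Z. Gao, E. Isufi, and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," *Signal Process.*, vol. 188, 2021. arXiv:2106.10526.

[4] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph convolutional neural networks sensitivity under probabilistic error model," arXiv:2203.07831.

[5] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," in *Proc. NeurIPS*, 2025. arXiv:2506.01213.

[6] Z. Gao and E. Isufi, "Learning stochastic graph neural networks with constrained variance," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2201.12611.

[7] A. Najafgholizadeh and M. Afsharchi, "Approximation limits of spectral graph neural networks on periodic lattices," arXiv:2610.22713, 2026.

[8] F. M. Bianchi, "Reachability is not enough: Diagnosing long-range behavior in GNNs," arXiv:2609.33674, 2026.

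[9] "Effects of dropout on performance in long-range graph learning tasks," arXiv:2502.07364, 2025.

[10] L. Li and L. Zhang, "Anderson–Bernoulli localization on the 3D lattice and discrete unique continuation principle," *Duke Math. J.*, vol. 171, 2022. Theorem numbering follows arXiv:1906.04350.

[11] L. Buhovsky, A. Logunov, E. Malinnikova, and M. Sodin, "A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant," *Duke Math. J.*, vol. 171, 2022.

[12] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[13] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] H. Jeong, A. Devulapalli, V. R. Cadambe, and F. Calmon, "ε-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," arXiv:2105.01973, 2021.
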